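# Priors for Learners that Reveal Little Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generic learner of Bassily, Moran, Nachum, Shafer and Yehudayoff returns a uniformly random hypothesis that fits its sample. It can reveal far more information about the sample than other empirical risk minimizers (ERMs). We ask whether the fault lies with the rule or only with the uniform prior.

When the distribution on the domain is known, changing the prior is enough. If some ERM reveals at most $d$ bits for every target, then with a suitable prior the generic learner reveals at most $2d+\log(d+2)+3$ bits for every target. The factor two is optimal. The same factor holds, with one prior for all distributions, against every ERM whose information is bounded sample by sample. This yields a formula, accurate up to a factor of two, for the best such bound.

Against arbitrary ERMs under an unknown distribution, no prior is enough. We construct classes $\mathcal H$ of VC dimension at most four on which every prior reveals $\Omega(\log|\mathcal H|)$ bits, while a deterministic ERM reveals $O(\log m+\log\log|\mathcal H|)$ bits about its $m$ examples.

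## 1 Introduction

Many hypotheses may fit a sample $S$, and the way a learner $\mathcal A$ chooses among them determines the information $I(S;\mathcal A(S))$ that it reveals. Bassily et al. (2018) showed that learners generalize when this quantity is small. They also proposed a *generic learner*, which chooses uniformly among the consistent hypotheses. It performs well on thresholds and on point functions. On a third class, over $N$ points, it reveals $\Omega(\log N)$ bits where $O(\log m)$ suffice.

The better learner in that example returns the first consistent hypothesis in a fixed list. So does their learner for the distribution-dependent setting. All of these algorithms are instances, or limits of instances, of one rule:

$$\text{fix a prior }\pi\text{ on }\mathcal H,\text{ and sample from }\pi\text{ conditioned on consistency with }S.$$

This is a severe restriction. A general ERM makes a separate decision on each sample, whereas a prior is a single vector of $|\mathcal H|$ numbers. We study the following question.

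> *Does every class have a prior for which the generic learner reveals about as little information as any ERM?*

### 1.1 Results

Definitions appear in Section 2. All classes are finite, and ERMs are proper and may be randomized.

**A known distribution has a good prior.** Fix the distribution on the domain and the sample size. Theorem 4 converts any ERM that reveals at most $d$ bits for every target into a prior that reveals at most
$$2d+\log(d+2)+3$$
bits for every target. The bound does not depend on the size of the class, its VC dimension or the sample size. Theorem 8 gives a version for noisy labels, and more generally for posterior sampling in any finite statistical model.

**The factor two is sharp.** Theorem 9 gives classes on which an ERM reveals at most $d$ bits, with $d\to\infty$, while every prior reveals at least $(2-o(1))d$ bits for some target.

**One prior for all distributions.** Bassily et al. prove their distribution-free upper bounds by comparing the learner's output, on every sample, with a reference distribution that depends on the target. We call such a comparison a *certificate*. Theorem 12 turns a $d$-bit certificate for any ERM into a $(2d+\eta)$-bit certificate for a generic learner, for any $\eta>0$.

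It follows that the best bound that can be certified for all sample sizes lies between $\frac12\log\Lambda(\mathcal H)$ and $\log\Lambda(\mathcal H)$, where
$$\Lambda(\mathcal H)=\inf_\pi\ \max_{f\in\mathcal H}\ \sum_{g\in\mathcal H,\ g\ne 1-f}\frac{\pi(g)}{\pi([f,g])}.$$
Here $[f,g]$ is the set of hypotheses in $\mathcal H$ that agree with $f$ wherever $g$ does. For another $\log\log|\mathcal H|+O(1)$ bits, the prior can be replaced by a fixed list.

**A class with no good prior.** Without a known distribution or a certificate, the answer is negative. Theorem 15 gives a class on which every prior is within a constant factor of the trivial bound $\log|\mathcal H|$, although some ERM reveals only $O(\log m+\log\log|\mathcal H|)$ bits under every realizable distribution. Consequently, the certificate method can overestimate the necessary information exponentially, whichever ERM it is applied to.

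### 1.2 Related Work

**Information complexity.** Nachum, Shafer and Yehudayoff (2018) proved a direct sum theorem for the information revealed by ERMs. They asked for general constructions of learners that reveal the least possible amount. Our results determine how well the most natural candidate does, although they do not give an efficient way to find the prior. Nachum and Yehudayoff (2019) studied the information revealed for an average target, while our guarantees hold for every target. For general PAC learners, bounded information is governed by the Littlestone dimension (Livni and Moran, 2020; Pradeep, Nachum and Gastpar, 2022).

**Gibbs learners.** The generic learner with a prior is the Gibbs algorithm analyzed by Haussler, Kearns and Schapire (1994). We use their symmetry between a random target and a sample from the posterior.

Xu and Raginsky (2017) showed that Gibbs algorithms are optimal once mutual information is replaced by an upper bound on it, the divergence from a fixed prior. Moran, Schefler and Shafer (2023) showed that classes learnable with small divergence from a fixed prior are also learnable in this way by conditioning a prior on consistency. These are the closest optimality statements we know. However, divergence from a fixed prior also charges the learner for identifying the target. For ERMs on $N$ thresholds, it is at least $\log N$ on some sample, although the generic learner's mutual information is at most $\log\log N+O(1)$. Our results concern the mutual information itself.

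**Iterated learning.** Griffiths and Kalish (2007) considered chains of learners, each trained on data generated by the previous learner's hypothesis. They showed that if the learners sample from a posterior, then the prior is stationary for the chain. We use this idea in reverse, extracting a prior from the chain of an arbitrary ERM. We add restarts as in PageRank (Brin and Page, 1998), and choose the restart distribution with the fixed-point map of Nash (1951).

**Maximal leakage.** The pointwise bounds in Section 5 are bounds on maximal leakage (Issa, Wagner and Kamath, 2020). Such bounds are known to give generalization with exponentially small failure probability (Esposito, Gastpar and Issa, 2021).

## 2 Preliminaries

### 2.1 Learning

Let $\mathcal X$ be finite and let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$, with $|\mathcal H|\ge2$. A *sample* $S$ is a sequence of $m\ge1$ labelled points. Its *version space* $V(S)$ consists of the hypotheses in $\mathcal H$ that label all of them correctly.

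An *ERM* maps every sample with $V(S)\neq\emptyset$ to a possibly random element of $V(S)$. We write $P_S$ for the distribution of a learner's output on $S$.

A realizable distribution is specified by a *marginal* $\mu$ on $\mathcal X$ and a *target* $f\in\mathcal H$. We write
$$I_{\mu,f}(\mathcal A)=I(S;\mathcal A(S)),$$
where $S$ consists of $m$ independent points drawn from $\mu$ and labelled by $f$.

**Definition 1 (Generic learner with a prior).** A *prior* is a distribution $\pi$ on $\mathcal H$ with full support. The learner $\mathcal G_\pi$ outputs each $g\in V(S)$ with probability
$$\pi(g\mid S)=\frac{\pi(g)}{\pi(V(S))}.$$

### 2.2 Information

Logarithms are in base two. We use one upper bound and one lower bound on mutual information. They appear in Sections 6.1 and 4.1 of Bassily et al. (2018), respectively.

**Lemma 2.** *For every random sample $S$, learner $\mathcal A$ and distribution $R$ on hypotheses,*
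$$I(S;\mathcal A(S))\le \mathbb E_S\,\mathsf{KL}(P_S\|R).$$
*Equality holds when $R$ is the distribution of $\mathcal A(S)$.*

**Lemma 3.** *Let $E$ be a set of sample–hypothesis pairs and let $0<\beta<1$. Suppose that $\Pr_S[(S,h)\in E]\le\beta$ for every fixed $h$. Then*
$$I(S;\mathcal A(S))\ge \Pr[(S,\mathcal A(S))\in E]\cdot\log(1/\beta)-1.$$

We also note that for every ERM and every prior,
$$\mathsf{KL}(P_S\|\pi)=\mathsf{KL}\big(P_S\|\pi(\cdot\mid S)\big)+\log\frac1{\pi(V(S))}\ \ge\ \log\frac1{\pi(V(S))}.\tag{1}$$

## 3 A Known Distribution Has a Good Prior

In this section the prior may depend on the marginal and on the sample size, but not on the target.

**Theorem 4.** *Fix $\mathcal H$, $\mu$ and $m$. Suppose that an ERM $\mathcal A$ satisfies $I_{\mu,f}(\mathcal A)\le d$ for every $f\in\mathcal H$. Then there is a prior $\pi$ such that, for every $f\in\mathcal H$,*
$$I_{\mu,f}(\mathcal G_\pi)\le 2d+\log(d+2)+3.$$

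The idea is as follows. Since $\mathcal A$ is proper, its output can serve as a new target. This defines a Markov chain on $\mathcal H$, and we take $\pi$ to be nearly stationary for it.

Suppose that $\mathcal A$ outputs $h$ and $\mathcal G_\pi$ outputs $g$ on a sample labelled by $f$. The same sample is also labelled by $g$. We can therefore reach $g$ from $f$ by one forward step $f\to h$ and one backward step $h\to g$. Each step costs about $d$ bits when $f$ is drawn from $\pi$. A fixed-point argument then extends the bound to every target.

### 3.1 Stationary Priors

Let $Q=(Q_f)_{f\in\mathcal H}$ be a family of distributions on $\mathcal H$. We regard it as a stochastic matrix, so that $\pi Q=\sum_f\pi(f)Q_f$.

**Definition 5.** For $0<\alpha<1$, a prior $\pi$ is *$\alpha$-stationary* for $Q$ if $\alpha\,\pi Q\le\pi$ coordinatewise.

Such priors always exist. For any prior $\sigma$, the prior
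$$\pi=(1-\alpha)\sum_{k\ge0}\alpha^k\sigma Q^k
\qquad\text{satisfies}\qquad
\pi=\alpha\,\pi Q+(1-\alpha)\sigma.\tag{2}$$

The first lemma accounts for the forward and backward steps.

**Lemma 6.** *Let $\pi$ be $\alpha$-stationary for $Q$. There are distributions $(R_f)_{f\in\mathcal H}$ on $\mathcal H$ such that, for all $f,g\in\mathcal H$ and every distribution $P$ on $\mathcal H$,*
$$\log\frac{\pi(g)}{R_f(g)}\le \mathsf{KL}(P\|Q_f)+\mathsf{KL}(P\|Q_g)-\mathsf{KL}(P\|\pi)+\log\frac1\alpha .$$

Take $P=P_S$ for an ERM. By (1), every $g\in V(S)$ then satisfies
$$\log\frac{\pi(g\mid S)}{R_f(g)}\le \mathsf{KL}(P_S\|Q_f)+\mathsf{KL}(P_S\|Q_g)+\log\frac1\alpha .\tag{3}$$

The second lemma passes from the average target to the worst one. It requires no convexity in $\pi$.

**Lemma 7.** *Let $(u_f)_{f\in\mathcal H}$ be nonnegative continuous functions on the set of priors. Suppose that $\sum_f\pi(f)u_f(\pi)\le b$ for every prior $\pi$ that is $\alpha$-stationary for $Q$. Then for every $b'>b/(1-\alpha)$ there is a prior $\pi$ with $\max_f u_f(\pi)\le b'$.*

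We first derive the theorem from the two lemmas.

*Proof of Theorem 4.* Let $Q_f$ be the distribution of $\mathcal A(S)$ when the target is $f$. Let $\pi$ be any $\alpha$-stationary prior for $Q$.

Draw $f\sim\pi$, draw $x\sim\mu^m$, label $x$ by $f$ to obtain $S$, and let $g=\mathcal G_\pi(S)$. The probability of a triple $(f,S,g)$ is
$$\mu^m(x)\,\frac{\pi(f)\pi(g)}{\pi(V(S))}\,\mathbf 1[f,g\in V(S)].$$
This is symmetric in $f$ and $g$, so $(g,S)$ has the same distribution as $(f,S)$. By the equality case of Lemma 2,
$$\mathbb E\,\mathsf{KL}(P_S\|Q_g)=\mathbb E\,\mathsf{KL}(P_S\|Q_f)=\sum_f\pi(f)I_{\mu,f}(\mathcal A)\le d.$$
Now apply Lemma 2 to $\mathcal G_\pi$, with reference distribution $R_f$ for target $f$, and use (3):
$$\sum_f\pi(f)I_{\mu,f}(\mathcal G_\pi)\le\mathbb E\log\frac{\pi(g\mid S)}{R_f(g)}\le 2d+\log\frac1\alpha .$$

The functions $u_f(\pi)=I_{\mu,f}(\mathcal G_\pi)$ are nonnegative and continuous on priors, so Lemma 7 applies. With $\alpha=1/(d+2)$,
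$$\frac{2d+\log(1/\alpha)}{1-\alpha}=2d+\log(d+2)+\frac{2d}{d+1}+\frac{\log(d+2)}{d+1}<2d+\log(d+2)+3.\qquad\blacksquare$$

*Proof of Lemma 6.* Let $\nu=\pi Q$ and define
$$R_f(g)=\sum_{h:\,\nu(h)>0}Q_f(h)\,\frac{\pi(g)Q_g(h)}{\nu(h)}.$$
For each $h$, the fractions sum to one over $g$. The support of $\nu$ contains that of $Q_f$, so $R_f$ is a probability distribution.

We may assume that $\mathsf{KL}(P\|Q_f)$ and $\mathsf{KL}(P\|Q_g)$ are finite. Keep only the terms with $P(h)>0$ and use $\nu\le\pi/\alpha$:
$$\frac{R_f(g)}{\pi(g)}\ge\alpha\ \mathbb E_{h\sim P}\left[\frac{Q_f(h)}{P(h)}\cdot\frac{Q_g(h)}{P(h)}\cdot\frac{P(h)}{\pi(h)}\right].$$
By Jensen's inequality, the logarithm of the right side is at least
$$\log\alpha-\mathsf{KL}(P\|Q_f)-\mathsf{KL}(P\|Q_g)+\mathsf{KL}(P\|\pi).\qquad\blacksquare$$

*Proof of Lemma 7.* Fix $0<\eta<1$ and let $U$ be uniform on $\mathcal H$. For any distribution $\lambda$ on $\mathcal H$, let $\pi_\lambda$ be the prior (2) with $\sigma=(1-\eta)\lambda+\eta U$. It is $\alpha$-stationary, depends continuously on $\lambda$, and satisfies $\pi_\lambda\ge(1-\alpha)(1-\eta)\lambda$. Since the $u_f$ are nonnegative,
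$$\bar u(\lambda):=\sum_f\lambda(f)u_f(\pi_\lambda)\le\frac{b}{(1-\alpha)(1-\eta)}.$$

Put $e_f(\lambda)=\max\{0,\,u_f(\pi_\lambda)-\bar u(\lambda)\}$. By Brouwer's theorem, the continuous map
$$\lambda\mapsto\left(\frac{\lambda(f)+e_f(\lambda)}{1+\sum_g e_g(\lambda)}\right)_{f\in\mathcal H}$$
of the simplex to itself has a fixed point $\lambda$.

Since $\bar u(\lambda)$ is an average under $\lambda$, some $f$ with $\lambda(f)>0$ has $e_f(\lambda)=0$. The fixed-point equation in that coordinate forces $\sum_g e_g(\lambda)=0$. Hence $u_g(\pi_\lambda)\le\bar u(\lambda)$ for every $g$. Taking $\eta$ small enough proves the lemma. $\blacksquare$

### 3.2 Noisy Labels

The argument extends beyond the realizable case. Suppose that each $f\in\mathcal H$ comes with a distribution $\mathcal D_f$ on a common finite set of samples. For a learner $\mathcal A$ with outputs in $\mathcal H$, and for $S\sim\mathcal D_f$, put
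$$I_f(\mathcal A)=I(S;\mathcal A(S)),\qquad
\Delta_f(\mathcal A)=\mathbb E\log\frac{\mathcal D_f(S)}{\mathcal D_{\mathcal A(S)}(S)},\qquad
J_f=I_f+\max\{\Delta_f,0\}.$$
Thus $J_f$ charges for information and for fitting the data less well than the target does. Let $\mathcal G_\pi$ sample from the posterior $\pi(g\mid S)=\pi(g)\mathcal D_g(S)/\mathcal D_\pi(S)$, where $\mathcal D_\pi=\sum_f\pi(f)\mathcal D_f$.

For example, suppose that labels are flipped independently with probability $\kappa\in(0,1/2)$. Then $\Delta_f$ is $\log\frac{1-\kappa}{\kappa}$ times the expected excess number of training mistakes over the target, and $\mathcal G_\pi$ is the usual Gibbs algorithm.

**Theorem 8.** *If $J_f(\mathcal A)\le d$ for every $f$, then some prior satisfies $J_f(\mathcal G_\pi)\le4d+2\log(d+2)+6$ for every $f$.*

*Proof.* Let $Q_f$ be the distribution of $\mathcal A(S)$ for $S\sim\mathcal D_f$, and let $\pi$ be $\alpha$-stationary. Nonnegativity of $\mathsf{KL}(P_S\|\pi(\cdot\mid S))$ gives
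$$\mathsf{KL}(P_S\|\pi)\ge\mathbb E_{h\sim P_S}\log\frac{\mathcal D_h(S)}{\mathcal D_\pi(S)}.$$
Using this in place of (1), we obtain (3) with the extra term $\mathbb E_{h\sim P_S}\log(\mathcal D_g(S)/\mathcal D_h(S))$ on the right.

Draw $f\sim\pi$, $S\sim\mathcal D_f$ and $g\sim\pi(\cdot\mid S)$. The triple is again symmetric in $f$ and $g$. Therefore
$$\mathbb E_f\, I_f(\mathcal G_\pi)\le\mathbb E_f\big[2I_f(\mathcal A)+\Delta_f(\mathcal A)\big]+\log\frac1\alpha\le2d+\log\frac1\alpha,
\qquad \mathbb E_f\,\Delta_f(\mathcal G_\pi)=0.$$

For a fixed target $f$, let $r$ be the distribution of $g$. Jensen's inequality gives
$$-\Delta_f(\mathcal G_\pi)-I_f(\mathcal G_\pi)=\mathbb E\log\frac{\mathcal D_g(S)\,r(g)}{\mathcal D_f(S)\,\pi(g\mid S)}\le\log\sum_{S,g}\mathcal D_g(S)r(g)=0.$$
So the negative part of $\Delta_f(\mathcal G_\pi)$ is at most $I_f(\mathcal G_\pi)$. Its positive and negative parts have the same mean under $\pi$. Hence $\mathbb E_fJ_f(\mathcal G_\pi)\le4d+2\log(1/\alpha)$. Apply Lemma 7 to $u_f(\pi)=J_f(\mathcal G_\pi)$ with $\alpha=1/(d+2)$. $\blacksquare$

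## 4 The Factor Two is Sharp

Both steps in the proof of Theorem 4 can be costly at once.

**Theorem 9.** *For every sufficiently large prime $q$ there are a class, a marginal $\mu$ and a sample size such that:*

1. *A deterministic ERM $\mathcal A$ satisfies $I_{\mu,f}(\mathcal A)\le(1/e+o(1))\log q$ for every target $f$.*
2. *For every prior $\pi$, some target $f$ satisfies $I_{\mu,f}(\mathcal G_\pi)\ge(2/e-o(1))\log q$.*

*The $o(1)$ terms tend to zero as $q\to\infty$, uniformly in $f$ and $\pi$.*

The hypotheses are the points of a plane, and a positive example is a small subset of a line through the target. The ERM reveals little more than the line. A generic learner also reveals a random point on it.

**The construction.** Put $t=\lceil\log q\rceil$ and $s=t^4$. By a *line* we mean one of the $q^2$ sets $\ell=\{(u,au+b):u\in\mathbb F_q\}$. Its *core* is
$$C(\ell)=\{(u,au+b):u\in\{a+1,\dots,a+t\}\}.$$
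Every point of $\mathbb F_q^2$ lies on $q$ lines and in exactly $t$ cores.

The domain consists of the pairs $(\ell,B)$ with $C(\ell)\subseteq B\subseteq\ell$. We identify a point $p\in\mathbb F_q^2$ with the hypothesis $(\ell,B)\mapsto\mathbf 1[p\in B]$. To sample from $\mu$, choose $\ell$ uniformly, and put each point of $\ell\setminus C(\ell)$ in $B$ independently with probability $s/q$.

For distinct points $p,p'$ we have
$$\rho:=\Pr[p\in B]=\frac{t+(q-t)s/q}{q^2}\ge\frac{s}{q^2},\qquad
\Pr[p,p'\in B]\le\frac1{q^2}\le\frac\rho s.\tag{4}$$
Take $m=\lfloor1/\rho\rfloor$. For every target, the sample has exactly one positive example with probability $m\rho(1-\rho)^{m-1}=1/e+o(1)$.

The negative examples eliminate some hypotheses, and the next claim controls how many.

**Claim 10.** *Fix a target $p$ and a set $W\subseteq\mathbb F_q^2\setminus\{p\}$ with $|W|\ge t$. Draw $m-1$ or $m$ independent examples conditioned to be negative. With probability $1-o(1)$, at least $|W|/4$ points of $W$ are consistent with all of them.*

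*Proof.* By (4), one negative example eliminates a given point of $W$ with probability $(1+o(1))\rho$. It eliminates at least one of two given points with probability $(2+o(1))\rho$. So one point survives all the examples with probability $e^{-1}+o(1)$, and two points both survive with probability $e^{-2}+o(1)$. These estimates are uniform over the points.

The surviving fraction of $W$ therefore has mean $e^{-1}+o(1)$ and variance at most $1/|W|+o(1)$. The claim follows from Chebyshev's inequality. $\blacksquare$

*Proof of Theorem 9.* **The ERM.** Fix an ordering of the points. If the sample has exactly one positive example $(\ell,B)$, and $C(\ell)$ contains a consistent point, output the first such point. In all other cases, output the first consistent point.

Fix the target $p$. With probability $1-o(1)$, one of the following occurs.

- There is no positive example, and the output is among the first $t$ points.
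- There is one positive example $(\ell,B)$, and the output lies in $C(\ell)$. Since $p\in\ell$, there are at most $qt$ such outputs.
- There are at least two positive examples, and the output is $p$.

For the first two cases, apply Claim 10 to the first $t$ points or to $C(\ell)$. If that set contains $p$, there is nothing to prove. For the third case, the line of a positive example takes any given value with probability at most $1/(q^2\rho)\le1/s$. So the first two positive examples have different lines with probability $1-o(1)$, and then only $p$ is consistent.

Conditioning on which case occurs, with a fourth case for the remaining event, gives
$$H(\mathcal A(S))\le2+\log t+(1/e+o(1))\log(qt)+o(1)\log q^2=(1/e+o(1))\log q.$$

**Generic learners.** Fix $\pi$, and let $T$ consist of the $\lceil q^2/t^2\rceil$ points of largest prior weight. Choose the target $p$ uniformly, and condition on the sample having exactly one positive example $(\ell,B)$.

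The point $p$ remains uniform. The line $\ell$ is also uniform, since all lines have the same expected size of $B$. Given $p$ and $\ell$, the points of $\ell\setminus(C(\ell)\cup\{p\})$ still belong to $B$ independently with probability $s/q$.

The following events hold together with probability $1-o(1)$.

- We have $p\notin C(\ell)$. This fails with probability $t/(q^2\rho)\le t/s$.
- The set $T$ is disjoint from $C(\ell)\cup\{p\}$. This fails with probability at most $(t+1)|T|/q^2$.
- We have $|\ell\cap T|\ge q/(2t^2)$. Indeed, $|\ell\cap T|=\sum_u\mathbf 1[(u,au+b)\in T]$ is a sum of pairwise independent indicators with total mean at least $q/t^2$.
- We have $|B\cap T|\ge t^2/4$. Given $p$ and $\ell$ as above, this size is binomial with mean at least $t^2/2$.
- At least $t^2/16$ points of $B\cap T$ are consistent with the whole sample, by Claim 10.

Each of these consistent points weighs at least as much as any point of $C(\ell)\cup\{p\}$. Hence $\mathcal G_\pi$ outputs a point of $C(\ell)\cup\{p\}$ with probability at most $16(t+1)/t^2=o(1)$.

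Let $E_p$ be the set of pairs $(S,g)$ such that $g\neq p$ and $S$ contains an example $(\ell,B)$ with $p,g\in B\setminus C(\ell)$. By averaging over $p$, some target satisfies
$$\Pr[(S,\mathcal G_\pi(S))\in E_p]\ge1/e-o(1).$$
For a fixed $g\ne p$, at most one line passes through both points. Since $m\le q^2/s$,
$$\Pr_S[(S,g)\in E_p]\le m\cdot\frac1{q^2}\cdot\Big(\frac sq\Big)^2\le\frac s{q^2}.$$
Lemma 3 now gives
$$I_{\mu,p}(\mathcal G_\pi)\ge(1/e-o(1))\log(q^2/s)-1=(2/e-o(1))\log q.\qquad\blacksquare$$

## 5 One Prior for All Distributions

From here on, the prior may not depend on the marginal.

**Definition 11 (Certificate).** A *$d$-bit certificate* for an ERM with sample size $m$ is a family of distributions $(Q_f)_{f\in\mathcal H}$ on $\mathcal H$ such that
$$\mathsf{KL}(P_S\|Q_f)\le d\qquad\text{whenever }|S|=m\text{ and }f\in V(S).$$

By Lemma 2, a certificate shows that $I_{\mu,f}\le d$ for all $\mu$ and $f$. This is the method of Section 6.1 of Bassily et al. (2018). Their bound takes a maximum over the support of the sample distribution, and for a marginal of full support it is exactly the condition above.

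**Theorem 12.** *Suppose that some ERM with sample size $m$ has a $d$-bit certificate. For every $\eta>0$ there are a prior $\pi$ and distributions $(R_f)_{f\in\mathcal H}$ such that*
$$\pi(g\mid S)\le2^{2d+\eta}R_f(g)\qquad\text{whenever }|S|=m\text{ and }f,g\in V(S).\tag{5}$$
*In particular, $\mathcal G_\pi$ has a $(2d+\eta)$-bit certificate.*

*Proof.* Let $Q$ be the certificate. By (2), there is a $2^{-\eta}$-stationary prior for $Q$. When $f,g\in V(S)$, both divergences in (3) are at most $d$. $\blacksquare$

The conclusion is pointwise in $g$, although the assumption only bounds an average over outputs. This improves the confidence of the learner. A hypothesis with error more than $\varepsilon$ is consistent with probability at most $(1-\varepsilon)^m$. Summing (5) over these hypotheses gives, for every realizable distribution,
$$\Pr\big[\mathrm{err}(\mathcal G_\pi(S))>\varepsilon\big]\le2^{2d+\eta}(1-\varepsilon)^m .$$
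For comparison, bounded mutual information alone only guarantees a failure probability of order $1/m$ (Bassily et al., 2018, Section 4.2).

The factor two is sharp here as well. Use the class of Section 4 with $m=1$. On a positive example $(\ell,B)$, output the first point of $C(\ell)$. On a negative example, output one of $(0,0)$ and $(0,1)$ that is not on $\ell$. Each target has at most $q+2$ possible outputs, so this ERM has a $\log(q+2)$-bit certificate.

For a target $p$, now use the marginal $\mu(\cdot\mid p\in B)$. The proof of Theorem 9, without the negative examples, shows that for every prior some $p$ makes $E_p$ occur with probability $1-o(1)$. For a fixed $g$, its probability is at most $q^{-2}(s/q)^2/\rho\le s/q^2$. By Lemma 3, the generic learner reveals at least $(2-o(1))\log q$ bits.

### 5.1 A Formula for the Best Certificate

Let $\mathsf{Cert}(\mathcal H)$ be the infimum of the numbers $d$ such that, for every sample size, some ERM has a $d$-bit certificate. For $f,g\in\mathcal H$, put
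$$[f,g]=\{h\in\mathcal H:\ h(x)=f(x)\text{ whenever }f(x)=g(x)\}.$$
Define
$$\Lambda(\pi)=\max_f\sum_{g\neq1-f}\frac{\pi(g)}{\pi([f,g])},\qquad \Lambda(\mathcal H)=\inf_\pi\Lambda(\pi).$$
The term $g=f$ shows that $\Lambda(\pi)\ge1$.

**Theorem 13.** *For every class,*
$$\tfrac12\log\Lambda(\mathcal H)\le\mathsf{Cert}(\mathcal H)\le\log\Lambda(\mathcal H).$$
*Moreover, $\mathcal G_\pi$ has a $\log\Lambda(\pi)$-bit certificate for every sample size.*

*Proof.* Given $\pi$, let $R_f(g)$ be proportional to $\pi(g)/\pi([f,g])$ on the hypotheses $g\ne1-f$. If $f,g\in V(S)$, then $g\neq1-f$ and $[f,g]\subseteq V(S)$. Hence
$$\pi(g\mid S)\le\frac{\pi(g)}{\pi([f,g])}\le\Lambda(\pi)R_f(g).$$
This proves the upper bound and the last assertion.

Conversely, take a $d$-bit certificate for $m=|\mathcal X|$, and let $\pi$ be the prior from Theorem 12. For $g\neq1-f$, list the points on which $f$ and $g$ agree, with repetitions as needed. This gives a sample of size $m$ whose version space is $[f,g]$. By (5),
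$$\frac{\pi(g)}{\pi([f,g])}\le2^{2d+\eta}R_f(g).$$
Summing over $g$ gives $\Lambda(\pi)\le2^{2d+\eta}$. Let $\eta\to0$. $\blacksquare$

As an example, consider $N=2^k$ thresholds $f_1,\dots,f_N$. The set $[f_a,f_b]$ has $|a-b|+1$ elements, so the uniform prior gives $\Lambda\le1+2\ln N$. The proof above recovers both the $\log\log N+O(1)$ bound of Bassily et al. and the reference distribution they chose.

For an arbitrary prior, repeatedly bisect the block of remaining thresholds and keep the lighter half, until one threshold $f$ remains. Each discarded half contributes at least $1/2$ to the sum for $f$. Thus $\Lambda(\mathcal H)=\Theta(\log N)$.

### 5.2 Replacing the Prior by a List

**Corollary 14.** *Every class has an ordering for which the learner that returns the first consistent hypothesis reveals at most*
$$2\,\mathsf{Cert}(\mathcal H)+\log\log|\mathcal H|+O(1)$$
*bits, for every realizable distribution and every sample size.*

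The proof uses exponential clocks, a standard way to couple the sampling of many distributions (see Li and El Gamal, 2018).

*Proof.* Choose $\pi$ with $\Lambda(\pi)\le2\Lambda(\mathcal H)$, and put $\tau=\ln(4|\mathcal H|^2)$. Let $(\xi_g)_{g\in\mathcal H}$ be independent exponential variables of mean one. Order the hypotheses by increasing $\xi_g/\pi(g)$.

The minimum of $\xi_h/\pi(h)$ over $h\in[f,g]$ is exponential with rate $\pi([f,g])$. With probability at least $1-|\mathcal H|^2e^{-\tau}=3/4$, this minimum is at most $\tau/\pi([f,g])$ for all pairs $f,g$.

Suppose that the learner outputs $g$ on a sample labelled by $f$. Then $g\ne1-f$, and $g$ is first in $[f,g]$. On the event above, this implies
$$\xi_g\le\tau\,\frac{\pi(g)}{\pi([f,g])}.$$
For fixed $f$, the number of $g\ne1-f$ satisfying this inequality is a sum of independent indicators with mean at most $\tau\Lambda(\pi)$. By Chernoff's inequality, it exceeds $6\tau\Lambda(\pi)$ with probability at most $2^{-6\tau\Lambda(\pi)}\le e^{-\tau}$.

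A union bound over $f$ shows that some ordering has at most $6\tau\Lambda(\pi)$ possible outputs for each target. The information is at most the logarithm of this number. Theorem 13 completes the proof. $\blacksquare$

## 6 A Class with No Good Prior

Theorem 4 assumes a known marginal, and Theorem 12 assumes a certificate. We now show that these assumptions cannot both be dropped.

**Theorem 15.** *For every $n\ge2$ there is a class $\mathcal H$ of size $\Theta(n^2)$ and VC dimension at most four with the following properties.*

1. *For every $m\ge2$ and every prior $\pi$, there are $\mu$ and $f$ with $I_{\mu,f}(\mathcal G_\pi)\ge\frac1{2e}\log n-1$.*
2. *There is a deterministic ERM $\mathcal A$ with $I_{\mu,f}(\mathcal A)\le2\log m+2\log\log n+O(1)$ for all $m$, $\mu$ and $f$.*

The starting point is the example in Section 6.3 of Bassily et al. (2018), where one hypothesis should be preferred to each of many others. We arrange such preferences in a cycle, which no prior can respect. An ERM can respect them cheaply, because each preference is triggered only by two matching examples. Independent examples rarely match unless the matching value is already likely.

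### 6.1 The Construction

Take three disjoint ordered *layers* $U_0,U_1,U_2$, each with $n$ vertices. Write $u\to v$ when $u\in U_i$ and $v\in U_{i+1\bmod3}$. The domain has an *arc point* $x_{uv}$ for every $u\to v$, and a *vertex point* $y_u$ for every vertex $u$.

We identify a hypothesis with its set of positive points. The class consists of the following.

- The empty set.
- The *tree hypotheses*. Fix a full binary tree of depth $L=\lceil\log(3n^2)\rceil$ whose leaves are the arc points. Each node contributes the set of leaves below it.
- The *vertex hypotheses*, one for each vertex $w$:
$$f_w=\{x_{uv}:w\in\{u,v\}\}\ \cup\ \{y_u:\ u=w\text{ or }u\to w\}.$$

On $k$ points, the first two kinds give a laminar family, and so have at most $2k$ traces. These points name at most $2k$ vertices, and unnamed vertices in the same layer have the same trace. So the class has at most $4k+3$ traces in total. For $k=5$ this is less than $2^k$, so the VC dimension is at most four.

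### 6.2 Every Prior Fails

*Proof of Theorem 15, item 1.* Let $u$ minimize $\pi(f_u)$, and take $f_u$ as the target. Give $y_u$ mass $1-1/m$, and give each of the $n$ points $x_{uv}$ mass $1/(mn)$.

With probability $(1-1/m)^{m-1}\ge1/e$, the sample consists of one arc point $x_{uv}$ and $m-1$ copies of $y_u$. Its version space is then $\{f_u,f_v\}$. By the choice of $u$, the learner outputs $f_v$ with probability at least $1/2$.

Let $E$ consist of the pairs $(S,f_v)$ for which $u\to v$ and $x_{uv}$ appears in $S$. We have shown that $\Pr[(S,\mathcal G_\pi(S))\in E]\ge1/(2e)$. For each fixed hypothesis, the probability of $E$ is at most $1/n$. Apply Lemma 3. $\blacksquare$

### 6.3 A Better ERM

*Proof of Theorem 15, item 2.* The learner uses the first applicable rule below. For each rule, we check consistency and record what its output implies.

**(a)** *If there are no positive examples, output $\emptyset$.*

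**(b)** *If some tree hypothesis is consistent, output the largest one.* The consistent tree hypotheses share a positive point, so they are nested. Unless the output is the root, its parent is inconsistent. The parent then contains both a positive and a negative sample point.

In the remaining cases, $V(S)$ contains only vertex hypotheses.

**(c)** *If $|V(S)|=1$, output its element.* This is the target.

**(d)** *If some $x_{uv}$ is positive, output $f_u$.* Here $V(S)=\{f_u,f_v\}$, and no other arc point is positive. The tree hypothesis $\{x_{uv}\}$ is inconsistent, so some $y_w$ is positive. The only vertex point in both $f_u$ and $f_v$ is $y_u$. Hence the sample contains two points of
$$Z_u=\{y_u\}\cup\{x_{uv'}:u\to v'\}.$$
The sets $Z_u$ are pairwise disjoint.

**(e)** In the last case, all positive points are vertex points. Two vertex points from different layers lie in only one common hypothesis, so all positive points come from one layer. *Output $f_w$ for the first consistent $w$ in the next layer.*

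At most one hypothesis outside that next layer is consistent, and $|V(S)|\ge2$, so $w$ exists. Every hypothesis of the next layer fits the positive examples. A negative example eliminates either all of them, which is impossible here, or at most one. Thus $w$ is among the first $m+1$ vertices of its layer.

Now fix $\mu$ and the target, and let $r$ be the distribution of the output. By Jensen's inequality,
$$I_{\mu,f}(\mathcal A)=H(r)=2\,\mathbb E_{h\sim r}\log\frac1{\sqrt{r(h)}}\le2\log\sum_h\sqrt{r(h)}.$$
Since the square root is subadditive, we may bound the sum separately for each rule. We use the fact that a set $Z$ contains at least two of the $m$ sample points with probability at most $(m\,\mu(Z))^2$.

- Rule (a), rule (c) and the root in rule (b) contribute at most $3$ in total.
- The other outputs of rule (b) contribute at most $\sum_Z2m\,\mu(Z)$, where $Z$ ranges over the internal nodes. Each point lies in at most $L$ of them, so this is at most $2mL$.
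- Rule (d) contributes at most $\sum_um\,\mu(Z_u)\le m$.
- Rule (e) contributes at most $3(m+1)$.

Therefore
$$I_{\mu,f}(\mathcal A)\le2\log(2mL+4m+6)=2\log m+2\log\log n+O(1).\qquad\blacksquare$$

Combining item 1 with Theorem 12 gives a limit on the certificate method.

**Corollary 16.** *For this class and any $m\ge2$, every certificate for every ERM has at least $\frac1{4e}\log n-\frac12$ bits.*

The gap in Theorem 15 is exponential when $m$ is polylogarithmic in $n$, and it disappears when $m$ is polynomial in $n$. We leave open whether a prior can always match, up to a constant factor, a distribution-free bound that holds uniformly over all sample sizes.
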